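# A Restricted Spectral Approach to Item Response Theory: Minimax Rates at Every Sampling Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Rasch model, user $l\in[n]$ answers item $i\in[m]$ positively with probability $1/(1+e^{-(\theta^*_l-\beta^*_i)})$. Suppose that the parameters are bounded and that each response is observed independently with probability $p$. Nguyen and Zhang showed that a spectral estimator of $\beta^*$ has squared $\ell_2$ error $O(m/(np))$ when $np^2\gtrsim\log m$ and $mp\gtrsim\log n$. Later work reaches $mp\ge2$. We determine the minimax squared error, up to constant factors, for all $n\ge3$, $m\ge2$ and $p\in(0,1]$. It is

$$\min\left\{m,\ \frac{m}{np}+\frac{\min\{\sqrt m,\ \log(e+nm^2p^2)\}}{nmp^2}\right\}.$$

In particular, the rate $m/(np)$ holds as soon as $m^2p\gtrsim\min\{\sqrt m,\log n\}$, even if almost every respondent answers only one item. We also prove that spectral, conditional likelihood and random pairing estimators cannot match this rate in such designs. Our estimator solves the stationarity equation of an item-item Markov chain approximately, within a small subspace learned from the items' success rates.

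## 1 Introduction

The Rasch model [1] explains binary response data through one ability $\theta^*_l$ for each user and one difficulty $\beta^*_i$ for each item:

$$\Pr(X_{li}=1)=\sigma(\theta^*_l-\beta^*_i),\qquad \sigma(x)=\frac1{1+e^{-x}}.\tag{1}$$

We wish to estimate $\beta^*$ when each response is observed with probability $p$. With known abilities, the optimal squared error would be of order $m/(np)$. In large question banks and rating systems, however, a typical user gives too few responses for her ability to be estimated. Existing finite-sample theory follows three approaches.

The first is *joint maximum likelihood*, which estimates the abilities too. Peng et al. [2] analyze it when $m\asymp n$ and $mp\gtrsim\log n$.

The second is the *spectral method* of Nguyen and Zhang [3], which computes the stationary distribution of a Markov chain on the items. If $np^2\gtrsim\log m$, its squared error is $O(\max\{m,\log np^2\}/(np^2))$. If also $mp\gtrsim\log n$, the error is $O(m/(np))$ [3, Theorems 3.1 and 3.3]. A sequel [4] gives entrywise bounds under the same two conditions, and a minimax lower bound of order $m/(np)$.

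The third is *random pairing*, due to Yang and Ma [5, 6], which reduces the data to independent comparisons between items. To our knowledge, it has the weakest sampling conditions so far. It gives entrywise bounds that are optimal up to logarithms when $mp\ge2$ and $np$ is at least polylogarithmic.

All three approaches discard users who give a single response, and such users have been regarded as uninformative [5, Section 3.1]. Under random assignment they are informative. Every item is shown to a random sample of the same population, so its success rate is $F(\beta^*_i)$ for a function $F$ that is *common to all items*. Single responses estimate the success rates. Users with several responses are needed only to learn $F$, which is a problem of much lower dimension.

**Our Contributions:**

- In Section 2, we introduce the restricted spectral estimator, which is built on this observation.
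- In Section 3.1, we bound its error with *no condition on the sampling density* (Theorems 3.1 and 3.2). We also show that, for the original algorithm, the condition $np^2\gtrsim\log m$ in [3, Theorem 3.3] can be weakened to $np\gtrsim\log m$ (Theorem 3.3).
- In Section 3.2, we prove a *matching lower bound for all estimators* (Theorem 3.4). We also show that methods which discard single responses can lose a polynomial factor, and can be inconsistent where our estimator is optimal (Theorem 3.5).

### 1.1 Notations and Problem Formulation

Fix $\kappa>0$, and let $n\ge3$, $m\ge2$ and $p\in(0,1]$. As in [3], the parameters are bounded and the difficulties are centered:

$$\Theta=\{(\theta^*,\beta^*):\ \|\theta^*\|_\infty\le\kappa,\ \|\beta^*\|_\infty\le\kappa,\ \mathbf 1^\top\beta^*=0\}.$$

The abilities are arbitrary fixed numbers. The assignments $A_{li}$ are independent Bernoulli($p$) variables. Given $A$, the responses with $A_{li}=1$ are independent and follow (1). The others are missing, and any product containing a factor $A_{li}=0$ is zero. The minimax risk is

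$$\mathcal R(n,m,p)=\inf_{\hat\beta}\sup_\Theta\mathbb E\|\hat\beta-\beta^*\|_2^2 .$$

We write $d_l=\sum_iA_{li}$ and

$$N=nm^2p^2,\qquad D=np\min\{1,mp\},\qquad k_*=\min\{\sqrt m,\log(e+N)\}.$$

Up to constants, $N$ is the expected number of pairs of responses that share a user. Likewise, $D$ is the expected number of users who answer a given item and at least one other.

Products, quotients and functions of vectors are entrywise. We put $w^*=e^{\beta^*}$ and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. We also put $\delta=\sigma(-2\kappa)$, $J=[\delta,1-\delta]$ and $K=2e^{5\kappa}$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are positive and depend only on $\kappa$.

## 2 The Restricted Spectral Estimator

For a set $I$ of users, define weighted versions of the pairwise differential measurements of [3]:

$$Y_{ij}=\sum_{l\in I}\omega(d_l)A_{li}A_{lj}X_{li}(1-X_{lj}),\qquad \omega(d)=\frac1{\max\{d,2mp\}}.$$

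Define the matrix $L$ by

$$(Lw)_i=\sum_{j\ne i}(Y_{ij}w_i-Y_{ji}w_j),\qquad\text{so that}\qquad \langle v,Lw\rangle=\sum_{i\ne j}Y_{ij}w_i(v_i-v_j).\tag{2}$$

A probability vector $\pi$ is stationary for the chain with transition rates $Y_{ij}$ exactly when $L\pi=0$. The idea of [3] is that the idealized matrix $L^*=\mathbb EL$ satisfies $L^*w^*=0$.

When pairs are scarce, $L$ does not determine all $m$ coordinates of $w^*$. We therefore search in a *trial space* $V\subset\mathbb R^m$, and test stationarity only against a *test space* $U\subset\mathbb R^m$:

$$\Phi(w)=\max_{v\in U,\ \|v\|_\infty\le1}\big\{\langle v,Lw\rangle-D\|v\|_2^2\big\},\qquad
\hat w\in\operatorname*{arg\,min}_{w\in V\cap[1/K,K]^m}\Phi(w),\qquad \hat\beta=\Pi\log\hat w.\tag{3}$$

To learn these spaces, fix three disjoint sets of users $I_1,I_2,I_3$, each of size $n_0=\lfloor n/3\rfloor$. Let $\hat q_i$ be the point of $J$ nearest to $(n_0p)^{-1}\sum_{l\in I_1}A_{li}X_{li}$. It estimates the success rate

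$$q_i=F(\beta^*_i)\in J,\qquad F(b)=\frac1{n_0}\sum_{l\in I_1}\sigma(\theta^*_l-b).$$

The function $F$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$. With $h=F^{-1}$, we have $w^*=e^{h(q)}$. The next proposition shows that $e^h$ is close to a polynomial of low degree, whatever the abilities are.

**Proposition 2.1.** *The function $h$ maps $J$ into $[-3\kappa,3\kappa]$ and is $C$-Lipschitz on $J$. There is a constant $C_0=C_0(\kappa)$ such that, for $k=\lceil C_0\log(e+N)\rceil$, some real polynomials $f_+,f_-$ of degree at most $k$ satisfy*

$$\sup_J|f_\pm-e^{\pm h}|\le\tfrac12e^{-3\kappa}(e+N)^{-1/2}.$$

> **Algorithm 1: Restricted Spectral Estimator, polynomial version**
>
> 1. Compute $\hat q$ from $I_1$, and set $k=\lceil C_0\log(e+N)\rceil$.
> 2. Set $V=\operatorname{span}\{\mathbf 1,\hat q,\dots,\hat q^{\,k}\}$ and $U=\operatorname{span}\{\mathbf 1,\hat q,\dots,\hat q^{\,2k}\}$.
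> 3. Compute $L$ from $I_3$, and return $\hat\beta$ from (3).

When $\sqrt m$ is smaller than $\log(e+N)$, a second construction does better. Define $q'$ and $\hat q'$ like $q$ and $\hat q$, but from $I_2$. For $i\ne j$, define the disagreement rates

$$\hat s_{ij}=\frac{\#\{l\in I_2:\ A_{li}=A_{lj}=1,\ X_{li}\ne X_{lj}\}}{n_0p^2},\qquad s_{ij}=\mathbb E\hat s_{ij}.$$

For each user, the patterns $(X_{li},X_{lj})=(0,1)$ and $(1,0)$ have probabilities in the ratio $w^*_i:w^*_j$. Averaged over $I_2$, these probabilities have difference $q'_j-q'_i$ and sum $s_{ij}$. Hence

$$\tanh\frac{\beta^*_i-\beta^*_j}2=\frac{q'_j-q'_i}{s_{ij}}.\tag{4}$$

If two items have similar success rates, noise in $\hat s_{ij}$ has little effect on the right side. To use this, put

$$\psi(x,s)=2\operatorname{artanh}\left(\left[\frac{x}{\max\{s,\delta/2\}}\right]_{\tanh2\kappa}\right),$$

where $[\,\cdot\,]_u$ denotes truncation to $[-u,u]$.

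> **Algorithm 2: Restricted Spectral Estimator, block version**
>
> 1. Compute $\hat q$ from $I_1$. Partition the items into blocks according to the value of $\lfloor\sqrt m\,\hat q_i\rfloor$.
> 2. For each block $B$ and each $i\in B$, set $\gamma_i=|B|^{-1}\sum_{j\in B\setminus\{i\}}\psi(\hat q'_j-\hat q'_i,\hat s_{ij})$.
> 3. Let $U$ be the space of vectors that are constant on each block, and let $V=\{e^\gamma u:u\in U\}$.
> 4. Compute $L$ from $I_3$, and return $\hat\beta$ from (3).

Step 2 estimates the differences within each block. Step 4 then has to fit only one offset per block.

## 3 Theoretical Analysis

Section 3.1 states the upper bounds and Section 3.2 the lower bounds. Complete proofs are in the appendices.

### 3.1 Finite Sample Error Guarantees

**Theorem 3.1.** *For every $(\theta^*,\beta^*)\in\Theta$ and $t\ge0$, the output of Algorithm 1 satisfies*

$$\|\hat\beta-\beta^*\|_2^2\le C\left(\frac{m+t}{np}+\frac{\min\{m,\log(e+N)\}+t}{nmp^2}\right)$$

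*with probability at least $1-2e^{-t}$.*

If $mp\ge1$, taking $t=m$ gives the rate $m/(np)$ with probability $1-2e^{-m}$, with no condition on $n$. The proof rests on an oracle inequality for (3). The squared error is at most a constant times the squared approximation error plus $\max\{\dim U,\dim V\}/D$. The observed item-item graph does not have to be connected.

Combining the two algorithms gives our main upper bound.

**Theorem 3.2.** *Use Algorithm 2 if $mp\le1$ and $\sqrt m\le\log(e+N)$, and use Algorithm 1 otherwise. Then*

$$\sup_\Theta\mathbb E\|\hat\beta-\beta^*\|_2^2\le C\min\left\{m,\ \frac m{np}+\frac{k_*}{nmp^2}\right\}.$$

The term $\sqrt m$ in $k_*$ comes from a balance. With $r$ blocks of width $1/r$, the offsets cost $r/(nmp^2)$ and the differences within blocks cost $(m/r)/(nmp^2)$.

Our concentration bounds also improve the guarantee for the exact stationary distribution.

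**Theorem 3.3.** *Build $L$ from all users. Let $\pi$ be any probability vector with $L\pi=0$, and let $\hat\beta=\Pi\log\max\{\pi,e^{-2\kappa}/m\}$. If $D\ge C'\log m$ for a large enough constant $C'$, then for every $t\ge0$,*

$$\|\hat\beta-\beta^*\|_2^2\le C\,\frac{m+t}{D}$$

*with probability at least $1-e^{-t}-e^{-cD}$.*

Suppose that $mp\ge30\log n$. Chernoff's bound gives $\max_ld_l\le2mp$ with probability at least $1-n^{-9}$. On this event all weights are equal, so the estimator is that of [3]. Thus the rate in [3, Theorem 3.3] holds for the same algorithm under $np\gtrsim\log m$, in place of $np^2\gtrsim\log m$.

### 3.2 Minimax Lower Bound

Every term in Theorem 3.2 is necessary, including the square root and the logarithm.

**Theorem 3.4.** *For all $n\ge3$, $m\ge2$ and $p\in(0,1]$,*

$$\mathcal R(n,m,p)\ge c\min\left\{m,\ \frac m{np}+\frac{k_*}{nmp^2}\right\}.$$

The term $m/(np)$ is known [4]. For the other term, we perturb about $k_*$ small groups of items and change the distribution of abilities so that every success rate stays the same. For $m=2$, the theorem gives the order $\min\{1,1/(np^2)\}$. In [3], a bound of order $1/(np^2)$ was obtained only for unbiased estimators based on pairwise differential measurements.

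Theorems 3.2 and 3.4 immediately identify two thresholds along any sequence of problems.

- The average error $\mathcal R/m$ tends to zero if and only if $np\to\infty$ and $nm^2p^2\to\infty$.
- When $np\to\infty$, the rate $m/(np)$ is attainable if and only if $m^2p\gtrsim k_*$. In particular, either $p\gtrsim m^{-3/2}$ or $m^2p\gtrsim\log n$ suffices.

Say that a possibly randomized estimator *ignores single responses* if it sees the data only after all rows with $d_l=1$ have been erased. This class contains the spectral method [3, 4], the random pairing estimators [5, 6], and the conditional and pairwise likelihood estimators [7, 8].

**Theorem 3.5.** *Every estimator that ignores single responses satisfies*

$$\sup_\Theta\mathbb E\|\hat\beta-\beta^*\|_2^2\ge c\min\{m,\ m/D\}.$$

So Theorem 3.3 has the best rate in this class, and no sharper analysis of these methods can yield Theorem 3.2. For example, let $m\asymp n^{1/2}$ and $p=n^{-4/5}$. Then $D\to0$, so all of these methods have worst-case squared error of constant order per item. Algorithm 1 has squared error $O(n^{-1/5})$ per item, the same order as with known abilities.

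## 4 Practical Implementation Aspects

**Computation:** The function $\Phi$ is a maximum of affine functions of $w$. Problem (3) is therefore a convex-concave saddle point problem with $O(m)$ linear constraints. In Algorithm 1 it has $O(\log(e+N))$ variables.

**What must be known:** The algorithms use $p$ and the bound $\kappa$. They need no model for the abilities. They do rely on assignment being unrelated to ability, as it is in the sampling model of [3]. If stronger users are steered toward harder items, the items no longer share one function $F$. Our results are theoretical, and we have not optimized their dependence on $\kappa$.

## 5 Related Works

The closest works are [3–6]. The Markov chain and its reversibility are from [3], which in turn is related to Rank Centrality [9]. The papers [4–6] control the entrywise error, and [5] also gives distributional results. We study the $\ell_2$ loss of [3] and do not improve those entrywise statements.

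Converting success rates into difficulties is an old idea. The PROX method [10] does it under a normal approximation. Nonparametric ability distributions are studied in [11, 12], and Eggen and Verhelst [13] compare the information in conditional and marginal likelihoods for incomplete designs.

Step 2 of Algorithm 2 is a local variant of Choppin's row averaging [14]. Weighting a user's pairs by her number of responses also appears in the weighted pseudo-likelihood of [5]. Solving a fixed point equation within a subspace is the Galerkin principle; see [15] for a statistical treatment. Penalized min-max residuals like (3) are used for conditional moment models [16]. Our lower bound adapts the idea of moment-matching priors [17].

## 6 Conclusion

We determined the minimax $\ell_2$ rate for Rasch item estimation at every sampling density. Unknown abilities add a term of order $k_*/(nmp^2)$ to the squared error, and a restricted spectral estimator attains the resulting rate. We leave open the entrywise minimax rate when $mp\ll1$ and the sharp dependence on $\kappa$.

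## A Proofs of Upper Bounds

**Proofs overview:** We show that $L^*$ has a spectral gap of order $D$ (Lemma A.1) and bound $L-L^*$ on subspaces (Lemma A.3). These two facts give the oracle inequality (Lemma A.4). We then bound the approximation errors of the two trial spaces.

### A.1 Preliminaries

We use the following published results.

**Efron–Stein inequalities.** Let $Z$ be a bounded function of independent variables. Let $Z'_i$ be its value when the $i$th variable is resampled, and let $W=\sum_i\mathbb E'(Z-Z'_i)^2$, where $\mathbb E'$ averages over the resampling only. Then $\operatorname{Var}Z\le\mathbb EW/2$. Moreover, for all real $\lambda$,

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\log\mathbb Ee^{2\lambda^2W}.\tag{5}$$

This follows from [18, Theorem 2], applied to $\pm Z$ with its free parameter equal to $1/(2|\lambda|)$.

**Bernstein's approximation theorem** [19, Theorem 8.2]. Let $f$ be real on an interval, and analytic and bounded by $M$ inside the Bernstein ellipse of that interval with parameter $\varrho>1$. Then some real polynomial of degree at most $k$ approximates $f$ on the interval with uniform error at most $2M\varrho^{-k}/(\varrho-1)$.

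**Matrix Bernstein inequality** [20, Theorem 1.6]. Let $Z_l$ be independent centered $m\times m$ matrices with $\|Z_l\|\le b$. Suppose that $\sum_l\mathbb EZ_lZ_l^\top$ and $\sum_l\mathbb EZ_l^\top Z_l$ have norm at most $v$. Then $\Pr(\|\sum_lZ_l\|\ge x)\le2m\exp(-x^2/(2v+2bx/3))$.

We also use the identity

$$\|\Pi u\|_2^2=\frac1m\sum_{i<j}(u_i-u_j)^2.\tag{6}$$

In Sections A.2 and A.3, $L$ is built from any fixed set $I$ of at least $n_0\ge n/5$ users.

### A.2 Bounding the spectral gap and the error term $L-L^*$

**Lemma A.1.** *There are symmetric weights $c_{ij}\asymp D/m$ such that*

$$\langle v,L^*w\rangle=\mathcal E(v,w/w^*),\qquad \mathcal E(v,u):=\sum_{i<j}c_{ij}(v_i-v_j)(u_i-u_j).$$

*Consequently $L^*w^*=0$, $\ \mathcal E(u,u)\ge c_0D\|\Pi u\|_2^2$ for a constant $c_0$, and $|\mathcal E(v,u)|\le CD\|\Pi v\|_2\|\Pi u\|_2$.*

*Proof.* Let $\bar\omega=\mathbb E\,\omega(2+\mathrm{Bin}(m-2,p))$. Since $\omega(d)\ge1/(d+2mp)$, Jensen's inequality gives

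$$\frac1{2+3mp}\le\bar\omega\le\frac1{2\max\{1,mp\}}.$$

Thus $np^2\bar\omega\asymp D/m$. The quantity

$$c_{ij}:=w^*_i\,\mathbb EY_{ij}=p^2\bar\omega\sum_{l\in I}\frac{e^{\theta^*_l}w^*_iw^*_j}{(e^{\theta^*_l}+w^*_i)(e^{\theta^*_l}+w^*_j)}$$

is therefore symmetric and of order $D/m$. Take expectations in (2) and combine the terms $(i,j)$ and $(j,i)$ to obtain the formula. The inequalities follow from (6) and Cauchy–Schwarz. ∎

**Lemma A.2.** *For fixed $v,w\in\mathbb R^m$ and $s>0$, with probability at least $1-2e^{-s}$,*

$$|\langle v,(L-L^*)w\rangle|\le C\|w\|_\infty\big(\sqrt{Ds}\,\|v\|_2+s\|v\|_\infty\big).$$

*Proof.* By homogeneity, assume that $\|v\|_\infty=\|w\|_\infty=1$. Fix a user and drop the index $l$. Let $x^+$ and $x^-$ be the indicator vectors of her positive and negative responses. Her contribution to (2) is

$$Z=\omega(d)M,\qquad M=\sum_{i,j}x^+_ix^-_jw_i(v_i-v_j).$$

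Users are independent. By Chernoff's method, it suffices to prove that

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le C\lambda^2p\min\{1,mp\}\|v\|_2^2\qquad\text{for }|\lambda|\le1/11.\tag{7}$$

Put $S=\sum_iA_i|v_i|$ and $Q=\sum_iA_iv_i^2$. Then $|M|\le dS$, $S\le d$ and $S^2\le dQ$.

*Case $mp\le1$.* We have $|Z|\le S\,1\{d\ge2\}$. Since $e^x\le1+x+x^2e^{|x|}$, the left side of (7) is at most

$$\lambda^2\,\mathbb E[Z^2e^{|Z|}]\le\lambda^2\sum_iv_i^2\,\mathbb E\big[A_i\,d\,e^d\,1\{d\ge2\}\big]\le\lambda^2\sum_iv_i^2\sum_{j\ne i}\mathbb E[A_iA_je^{2d}].$$

Each expectation on the right equals $e^4p^2(1+p(e^2-1))^{m-2}\le Cp^2$. This proves (7).

*Case $mp>1$.* View $Z$ as a function of $m$ independent entries, each equal to $0$, $1$ or missing. Let $d_-,S_-,M_-,Z_-$ be the values obtained when entry $i$ is made missing.

Filling in entry $i$ with either response changes $M_-$ by at most $d_-|v_i|+S_-$. It changes the weight by at most $\omega(d_-)\omega(d_-+1)$, because $1/\omega$ is 1-Lipschitz. So it changes $Z_-$ by at most

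$$\omega(d_-+1)\big(d_-|v_i|+S_-+\omega(d_-)d_-S_-\big)\le|v_i|+2\omega(d)S.$$

Here we used $d\le d_-+1$ and $S_-\le S$.

Resampling entry $i$ therefore changes $Z$ by at most $2|v_i|+4\omega(d)S$. It has no effect if the entry is missing both before and after. Hence

$$W\le\sum_i(A_i+p)\big(8v_i^2+32\,\omega(d)^2dQ\big)\le56Q+8p\|v\|_2^2,$$

where we used $d\,\omega(d)\le1$ and $(d+mp)\,\omega(d)\le3/2$. For $112\lambda^2\le1$, inequality (5) bounds the left side of (7) by

$$16\lambda^2p\|v\|_2^2+p\sum_i\big(e^{112\lambda^2v_i^2}-1\big)\le240\lambda^2p\|v\|_2^2.\qquad∎$$

**Lemma A.3.** *Let $U,V$ be fixed subspaces of dimension at most $r$, where $r\ge1$. Let $t\ge0$ and $s=r+t$. With probability at least $1-e^{-t}$, the bound of Lemma A.2 holds, with a larger constant, for all $v\in U$ and $w\in V$ simultaneously.*

*Proof.* Give $U$ the norm $\sqrt{Ds}\|v\|_2+s\|v\|_\infty$, and give $V$ the norm $\|w\|_\infty$. By the volume bound, each unit ball has a $1/4$-net, in its own norm, of size at most $9^r$.

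Apply Lemma A.2 to every pair of net points, with $6r+t\le6s$ in place of $s$. Except with probability $2\cdot81^re^{-6r-t}\le e^{-t}$, the bilinear form is at most $C$ in absolute value on all these pairs. Its supremum $T$ over the two unit balls then satisfies $T\le C+T/4+T/4$. So $T\le2C$. ∎

### A.3 The oracle inequality

**Lemma A.4.** *Let $U,V$ be fixed subspaces of dimension at most $r$, with $\mathbf 1\in U$. Suppose that $w^\circ,z^\circ\in[1/K,K]^m$ satisfy $w^\circ\in V$ and $z^\circ w\in U$ for all $w\in V$. Put*

$$\Delta=\|w^\circ-w^*\|_2+\|z^\circ-1/w^*\|_2.$$

*Then, with probability at least $1-e^{-t}$, the estimator (3) satisfies*

$$\|\hat\beta-\beta^*\|_2^2\le C\left(\Delta^2+\frac{r+t}D\right).$$

*Proof.* Let $s=r+t$, and work on the event of Lemma A.3. For all $v$ and $w$ that are feasible in (3),

$$|\langle v,(L-L^*)w\rangle|\le C(\sqrt{Ds}\|v\|_2+s).$$

By Lemma A.1, $\langle v,L^*w^\circ\rangle=\mathcal E(v,w^\circ/w^*-\mathbf 1)\le CD\Delta\|v\|_2$. Maximizing a quadratic in $\|v\|_2$ gives

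$$\Phi(\hat w)\le\Phi(w^\circ)\le C(D\Delta^2+s).\tag{8}$$

To bound $\Phi(\hat w)$ from below, put $u=\hat w/w^*$, $u^\circ=z^\circ\hat w\in U$ and $x=\|\Pi u^\circ\|_2$. Then $\|u-u^\circ\|_2\le K\Delta$.

Let $\alpha=\min\{K^{-2},c_0/2\}$. The entries of $u^\circ$ lie in $[0,K^2]$, so $v=\alpha\Pi u^\circ$ is feasible. Lemma A.1 gives

$$\langle v,L^*\hat w\rangle=\alpha\mathcal E(u^\circ,u^\circ)+\alpha\mathcal E(u^\circ,u-u^\circ)\ge\alpha c_0Dx^2-CD\Delta x.$$

Subtracting the noise bound and the penalty $\alpha^2Dx^2$, we obtain

$$\Phi(\hat w)\ge\tfrac12\alpha c_0Dx^2-C(D\Delta+\sqrt{Ds})x-Cs.$$

Together with (8), this gives $x^2\le C(\Delta^2+s/D)$.

Finally, $\hat\beta-\beta^*=\Pi\log u$, and every entry of $u$ is at least $e^{-\kappa}/K$. By (6),

$$\|\Pi\log u\|_2\le Ke^\kappa\|\Pi u\|_2\le Ke^\kappa(x+K\Delta).\qquad∎$$

### A.4 Bounding the approximation errors

**Lemma A.5.** *With probability at least $1-e^{-t}$, $\|\hat q-q\|_2^2\le C(m+t)/(np)$. In particular, $\mathbb E\|\hat q-q\|_2^2\le Cm/(np)$. The same holds for $\hat q'-q'$.*

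*Proof.* Projection onto $J$ does not increase the error, and $|\hat q_i-q_i|\le1$. The scalar Bernstein inequality therefore gives $\Pr(|\hat q_i-q_i|>x)\le2e^{-n_0px^2/3}$ for all $x>0$. Hence $\mathbb E\exp(n_0p(\hat q_i-q_i)^2/6)\le3$. The $\hat q_i$ are independent, so Markov's inequality finishes the proof. ∎

**Proof of Proposition 2.1.** We have $F(3\kappa)\le\delta$ and $F(-3\kappa)\ge1-\delta$. Also $|F'|\ge\eta:=\sigma'(4\kappa)$ on $[-3\kappa,3\kappa]$. This proves the first claim.

On the strip $|\operatorname{Im}z|<\pi/2$, the function $\sigma$ is analytic and bounded by 1, and hence so is $F$. By Cauchy's estimate, the Taylor coefficients of $F$ at any real point are bounded by 1. Fix $b\in h(J)$. On the circle $|z-b|=\eta/4$,

$$|F(z)-F(b)-F'(b)(z-b)|\le2|z-b|^2=\eta^2/8,\qquad|F'(b)(z-b)|\ge\eta^2/4.$$

By Rouché's theorem, whenever $|y-F(b)|<\eta^2/8$, the equation $F(z)=y$ has exactly one root inside this circle, counted with multiplicity. The root is simple, so it is analytic in $y$. For real $y$ it is real, by conjugation symmetry, and so it equals $h(y)$.

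Any two overlapping discs of this kind share a real interval, so these local extensions agree. Thus $h$ extends analytically to the complex $\eta^2/8$-neighborhood of $J$, with $|h|\le3\kappa+1$ there. This neighborhood contains a Bernstein ellipse of $J$ with parameter $\varrho=\varrho(\kappa)>1$.

Bernstein's theorem now approximates $e^{\pm h}$ with error $C\varrho^{-k}$. Since $\log(e+N)\ge1$, a large enough $C_0$ gives the stated bound. ∎

**Lemma A.6.** *Suppose that $mp\le1$ and $\sqrt m\le\log(e+N)$. In Algorithm 2, let $\bar\beta_i$ be the mean of $\beta^*$ over the block that contains $i$. Then*

$$\mathbb E\|\gamma+\bar\beta-\beta^*\|_2^2\le C\left(\frac m{np}+\frac{\sqrt m}{nmp^2}\right).$$

*Proof.* From the definition of $\psi$,

$$|\psi(x,s)-\psi(x',s)|\le C|x-x'|,\qquad|\psi(x,s)-\psi(x,s')|\le C|x||s-s'|.\tag{9}$$

All response probabilities lie in $J$, so $s_{ij}\ge\delta$. By (4), $|q'_j-q'_i|\le s_{ij}\tanh\kappa$ and $\psi(q'_j-q'_i,s_{ij})=\beta^*_i-\beta^*_j$.

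*Step 1: removing the errors in the success rates.* Put $\nu_i=|\hat q_i-q_i|+|\hat q'_i-q'_i|$. If $i$ and $j$ share a block, then

$$|q'_j-q'_i|\le|\beta^*_j-\beta^*_i|\le\eta^{-1}|q_j-q_i|\le\eta^{-1}(m^{-1/2}+\nu_i+\nu_j).$$

Define the deterministic numbers $x_{ij}=[q'_j-q'_i]_{1/(\eta\sqrt m)}$. Within a block, both $q'_j-q'_i$ and $\hat q'_j-\hat q'_i$ are within $C(\nu_i+\nu_j)$ of $x_{ij}$. For $i\in B$, set

$$\zeta_i=\frac1{|B|}\sum_{j\in B\setminus\{i\}}\big(\psi(x_{ij},\hat s_{ij})-\psi(x_{ij},s_{ij})\big).$$

By (9), $|\gamma_i+\bar\beta_i-\beta^*_i-\zeta_i|\le C(\nu_i+|B|^{-1}\sum_{j\in B}\nu_j)$. Therefore

$$\|\gamma+\bar\beta-\beta^*\|_2\le\|\zeta\|_2+C\|\nu\|_2.$$

Lemma A.5 gives $\mathbb E\|\nu\|_2^2\le Cm/(np)$. It remains to bound $\zeta$. We condition on the data of $I_1$, which fixes the blocks.

*Step 2: the bias of $\zeta$.* We have $|x_{ij}|\le s_{ij}\tanh\kappa$ and $s_{ij}\ge\delta$. So there is $c>0$ such that neither truncation in $\psi(x_{ij},s)$ is active for $|s-s_{ij}|\le c$. On this interval, the first two derivatives in $s$ are bounded by $C|x_{ij}|$. Using Taylor's theorem inside the interval and (9) outside it, we get for all $s$

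$$|\psi(x_{ij},s)-\psi(x_{ij},s_{ij})-\partial_s\psi(x_{ij},s_{ij})(s-s_{ij})|\le C|x_{ij}|(s-s_{ij})^2.$$

The estimate $\hat s_{ij}$ is unbiased, with variance at most $1/(n_0p^2)$. Hence $|\mathbb E\zeta_i|\le C/(\sqrt m\,np^2)$.

*Step 3: the variance of $\zeta$.* By (9), erasing the responses of a user $l\in I_2$ changes $\zeta_i$ by at most

$$\frac{C}{|B|\sqrt m\,np^2}\;A_{li}\sum_{j\in B\setminus\{i\}}A_{lj}.$$

The random factor has second moment at most $p(|B|p+|B|^2p^2)\le2|B|p^2$. Resampling a user amounts to erasing her responses and inserting an independent copy. The Efron–Stein inequality over users thus gives $\operatorname{Var}\zeta_i\le C/(|B|nmp^2)$.

There are at most $\sqrt m+1$ blocks, so

$$\mathbb E\|\zeta\|_2^2\le\frac{C\sqrt m}{nmp^2}+\frac C{(np^2)^2}.$$

By hypothesis, $np^2\ge(e^{\sqrt m}-e)/m^2\ge c\sqrt m$ for $m\ge2$. So the second term is at most a constant times the first. ∎

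### A.5 Putting it all together

**Proof of Theorem 3.1.** Condition on the data of $I_1$, and take $w^\circ=f_+(\hat q)$ and $z^\circ=f_-(\hat q)$. By Proposition 2.1, both vectors lie in $V\cap[1/K,K]^m$. Degrees add under multiplication, so $z^\circ w\in U$ for all $w\in V$. Since $\beta^*=h(q)$ and $e^{\pm h}$ is Lipschitz on $J$,

$$\Delta^2\le C\big(\|\hat q-q\|_2^2+m/N\big).$$

Apply Lemma A.4 with $r=\min\{m,2k+1\}$, and then Lemma A.5. The result follows from $m/N=1/(nmp^2)$ and $1/D\le1/(np)+1/(nmp^2)$. ∎

**Proof of Theorem 3.2.** The constraint in (3) always gives $\|\hat\beta-\beta^*\|_2^2\le Cm$.

If Algorithm 1 is used, integrate the tail bound of Theorem 3.1. When $mp>1$, the second term is at most a constant times the first. When $\sqrt m>\log(e+N)$, we have $k_*=\log(e+N)$. The claim follows in both cases.

If Algorithm 2 is used, condition on the data of $I_1\cup I_2$. Take $w^\circ=e^{\gamma+\bar\beta}$ and $z^\circ=1/w^\circ$. We have $\|\gamma\|_\infty\le4\kappa$, and $\bar\beta$ is constant on blocks with $\|\bar\beta\|_\infty\le\kappa$. So Lemma A.4 applies with $r\le\sqrt m+1$, $D=nmp^2$ and $\Delta\le C\|\gamma+\bar\beta-\beta^*\|_2$. Integrate its tail bound and apply Lemma A.6. ∎

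**Proof of Theorem 3.3.** In the notation of Lemma A.2, user $l$ contributes

$$L_l=\omega(d_l)\big((\mathbf 1^\top x^-)\operatorname{diag}(x^+)-x^-(x^+)^\top\big)$$

to $L$. This matrix has norm at most 2, is supported on the rows and columns of her items, and vanishes unless $d_l\ge2$. Hence $L_lL_l^\top$ and $L_l^\top L_l$ are both at most $4\cdot1\{d_l\ge2\}\operatorname{diag}(A_{l1},\dots,A_{lm})$ in the semidefinite order.

The matrix Bernstein inequality applies with $b=4$ and $v=4D$. Except with probability $2me^{-cD}$, it gives

$$\|L-L^*\|\le\tfrac12e^{-\kappa}c_0D.$$

Let $\xi=Lw^*=(L-L^*)w^*$. Apply Lemma A.2 to the coordinate vectors with $s=D$. This gives $\|\xi\|_\infty\le CD$, except with probability $2me^{-D}$.

Next apply Lemma A.3 with $U=V=\mathbb R^m$, and evaluate the bound at $v=\xi$ and $w=w^*$. With $s=m+t$, it gives $\|\xi\|_2^2\le C(\sqrt{Ds}\|\xi\|_2+Ds)$. Hence $\|\xi\|_2^2\le CDs$. Since $D\ge C'\log m$, the total failure probability is at most $e^{-t}+e^{-cD}$.

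Let $w$ be the multiple of $\pi$ for which $w/w^*$ has mean 1, and put $v=w/w^*-\mathbf 1$. By Lemma A.1,

$$0=\langle v,Lw\rangle=\langle v,\xi\rangle+\mathcal E(v,v)+\langle v,(L-L^*)(w^*v)\rangle\ge\tfrac12c_0D\|v\|_2^2-\|v\|_2\|\xi\|_2.$$

So $\|v\|_2^2\le Cs/D$. Let $\pi^*=w^*/\|w^*\|_1$. Since $\|w\|_1\ge e^{-\kappa}m$,

$$\|\pi-\pi^*\|_2\le\frac{\|w-w^*\|_2+\|\pi^*\|_2\|w-w^*\|_1}{\|w\|_1}\le\frac{C\|v\|_2}m.$$

The truncated logarithm is $me^{2\kappa}$-Lipschitz and agrees with the logarithm at each $\pi^*_i$. Hence $\|\hat\beta-\beta^*\|_2\le C\|v\|_2$. ∎

## B Proofs of Lower Bounds

### B.1 Reduction to testing

We use a standard hypercube form of Fano's method, adapted to the centering constraint.

**Lemma B.1.** *Partition the items into an anchor set $H$, with $|H|\ge m/2$, and $k$ groups of size $a$. For $\tau\in\{\pm1\}^k$, let $b^\tau\in[-\kappa/2,\kappa/2]^m$ vanish on $H$ and equal $b_g(\tau_g)$ on group $g$. Assume that $|b_g(1)-b_g(-1)|\ge\rho$ for every $g$.*

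*Let $P_\tau$ be the law of the available data when the difficulties are $b^\tau$ and the abilities are drawn, independently of $A$, from a law on $[-\kappa/2,\kappa/2]^n$ that may depend on $\tau$. Suppose that some law $P_0$ satisfies $\mathrm{KL}(P_\tau\|P_0)\le k/10$ for all $\tau$. Then every estimator based on these data has worst-case risk over $\Theta$ at least $ka\rho^2/32$.*

*Proof.* Subtract the mean of $b^\tau$ from all difficulties and abilities. This preserves the law of the data and gives a point of $\Theta$ with $\beta^*=\Pi b^\tau$. It therefore suffices to bound the Bayes risk when $\tau$ is uniform.

Let $\hat b_g$ be the mean of $\hat\beta$ on group $g$ minus its mean on $H$. Choose $\hat\tau_g$ so that $b_g(\hat\tau_g)$ is nearest to $\hat b_g$. In (6), keep only the pairs that contain exactly one anchor. Jensen's inequality then gives

$$\|\hat\beta-\Pi b^\tau\|_2^2\ge\|\Pi(\hat\beta-b^\tau)\|_2^2\ge\frac a2\sum_g(\hat b_g-b_g(\tau_g))^2\ge\frac{a\rho^2}8\sum_g1\{\hat\tau_g\ne\tau_g\}.$$

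The mutual information between $\tau$ and the data is at most $k/10$. By independence of the bits, Fano's inequality and concavity, it is at least $k(\log2-\mathsf h(\bar e))$. Here $\mathsf h$ is the binary entropy and $\bar e=k^{-1}\sum_g\Pr(\hat\tau_g\ne\tau_g)$. Since $\log2-\mathsf h(1/4)>1/10$, we obtain $\bar e\ge1/4$. ∎

**Proof of Theorem 3.5.** Take $a=1$, $k=\lfloor m/2\rfloor$, all abilities zero, and $b_g(\pm1)=\pm\epsilon$, where $\epsilon^2=\min\{\kappa^2/4,1/(3D)\}$. Let $P_0$ be the law when all difficulties are zero. We may reveal $A$ to the estimator.

A response is available only if $A_{li}=1$ and $d_l\ge2$, which has probability at most $D/n$. Each available response to a perturbed item contributes at most $4(\sigma(\epsilon)-1/2)^2\le\epsilon^2/4$ to the divergence. Thus $\mathrm{KL}(P_\tau\|P_0)\le kD\epsilon^2/4\le k/12$, and Lemma B.1 applies. ∎

With all responses available, the same proof works with $np$ in place of $D$. This recovers the bound of [4]:

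$$\mathcal R(n,m,p)\ge c\min\{m,\ m/(np)\}.\tag{10}$$

### B.2 Matching the success rates

Parametrize an ability $\theta$ by $x=\sigma(\theta)$. Let $G_0$ be the uniform law of $x$ on $[\sigma(-\kappa/2),\sigma(\kappa/2)]$. Parametrize a positive difficulty by $b(y)=\log\frac y{y-1}$, where $y>1$.

An anchor item has success probability $x$. An item of difficulty $b(y)$ has success and failure probabilities

$$f(x,y)=\frac{(y-1)x}{y-x}=\frac{y(y-1)}{y-x}-(y-1),\qquad1-f(x,y)=\frac{y(1-x)}{y-x}.\tag{11}$$

Define $y_0>1$ by $b(y_0)=\kappa/2$. For $y\in[y_0,y_0+2]$, we have $0<b(y)\le\kappa/2$, $|b'(y)|\ge c$ and $|\partial_yf|\le C$.

**Lemma B.2.** *Let $y_1,\dots,y_k\in[y_0,y_0+2]$ satisfy $|y_g-y_{g'}|\ge|g-g'|/(2k)$. For any real numbers $r_1,\dots,r_k$, there is a function $\phi$ with $\|\phi\|_\infty\le C^k\max_g|r_g|$ such that*

$$\int x^j\phi\,dG_0=0\quad(0\le j\le k+1),\qquad\int\frac{\phi(x)}{y_g-x}\,dG_0=r_g\quad(1\le g\le k).\tag{12}$$

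*Proof.* Let $\Omega(x)=\prod_g(y_g-x)$, and let $\mathcal H=\{Q/\Omega:\deg Q\le2k+1\}\subset L^1(G_0)$. Each element of $\mathcal H$ is uniquely the sum of a polynomial of degree at most $k+1$ and a term $\sum_g\alpha_g/(y_g-x)$, where

$$\alpha_g=\frac{Q(y_g)}{\prod_{g'\ne g}(y_{g'}-y_g)}.$$

Define the linear functional $\Lambda(Q/\Omega)=\sum_g\alpha_gr_g$. We bound its norm. First,

$$\prod_{g'\ne g}|y_{g'}-y_g|\ge\frac{(g-1)!\,(k-g)!}{(2k)^{k-1}}\ge\frac{(k-1)!}{(4k)^{k-1}}\ge(4e)^{-k}.$$

Next, expand $Q$ in the Legendre polynomials of the support of $G_0$. The $j$th polynomial is bounded by 1 on the support and has squared $L^2(G_0)$ norm $1/(2j+1)$. So its coefficient is at most $(2j+1)\|Q\|_{L^1(G_0)}$ in absolute value. By the three-term recurrence, the $j$th polynomial is bounded by $C^j$ on $[y_0,y_0+2]$. Hence

$$|Q(y_g)|\le C^k\|Q\|_{L^1(G_0)}\le C^k(y_0+2)^k\|Q/\Omega\|_{L^1(G_0)}.$$

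It follows that $\|\Lambda\|\le C^k\max_g|r_g|$. By the Hahn–Banach theorem, $\Lambda$ extends to $L^1(G_0)$ with the same norm. The function $\phi\in L^\infty(G_0)$ that represents the extension satisfies (12). ∎

### B.3 Proof of Theorem 3.4

If $m^2p>k_*$, then $k_*/(nmp^2)<m/(np)$ and (10) suffices. So assume that

$$m^2p\le k_*,\qquad\text{and hence}\qquad mp\le1.\tag{13}$$

We will show that $\mathcal R\ge cmk_*/N$ whenever $N\ge N_0$, for a large constant $N_0$.

This also handles $N<N_0$. An estimator may ignore users, so $\mathcal R$ is nonincreasing in $n$. Increase $n$ until $N\in[N_0,N_0+1]$, which preserves (13). The bound at this larger $n$ gives $\mathcal R\ge cm$. In both cases, combining with (10) proves the theorem.

**Step 1: the hypotheses.** For constants $c_1\le1/2$ and $c_2\le1$ chosen below, set

$$k=\max\{1,\lfloor c_1k_*\rfloor\},\qquad a=\lceil m/\sqrt N\rceil,\qquad\epsilon^2=\frac{c_2m}{aN}\le\frac{c_2}{\sqrt N}.$$

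For large $N_0$ we have $\epsilon\le1/(4k)$, and also

$$k^2a\le m/2,\qquad n\,a(a-1)p^2\le2.\tag{14}$$

If $a=1$, these hold because $k=1$ or $k\le\sqrt m/2$. If $a\ge2$, they follow from $a-1<m/\sqrt N$, $a\le2m/\sqrt N$ and $k\le\log(e+N)$.

Take $k$ groups of $a$ items, and let the remaining items be anchors. By (14), there are at least $m/2$ anchors. Put $y^0_g=y_0+g/k$. Under hypothesis $\tau$, group $g$ has difficulty $b(y_g)$, where $y_g=y^0_g+\epsilon\tau_g$. These points satisfy the assumptions of Lemma B.2. Apply that lemma with

$$r_g=\frac1{y_g(y_g-1)}\int\big(f(x,y^0_g)-f(x,y_g)\big)\,dG_0,\qquad|r_g|\le C\epsilon.$$

It gives a function $\phi_\tau$ with $\|\phi_\tau\|_\infty\le C_1^k\epsilon$, where $C_1=C_1(\kappa)\ge4$.

Choose $c_1=1/(8\log C_1)$. For large $N_0$, we then have $C_1^k\le\max\{C_1,(e+N)^{1/8}\}\le N^{1/4}$. Therefore

$$\|\phi_\tau\|_\infty\le C_1^k\epsilon\le\sqrt{c_2}\le1.\tag{15}$$

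So $G_\tau=(1+\phi_\tau)G_0$ is a probability measure.

Under $P_\tau$, draw the abilities independently from $G_\tau$. Under $P_0$, use the difficulties $b(y^0_g)$ and the law $G_0$. By (11) and (12), *every item has the same success rate under $P_\tau$ as under $P_0$*.

**Step 2: the divergence.** In this step, constants do not depend on $c_2$. Let $\chi^2_S$ be the chi-square divergence of $P_\tau$ from $P_0$ for the responses of one user who is assigned the set $S$. Users are independent and identically distributed, and $A$ has the same law under both hypotheses. Hence

$$\mathrm{KL}(P_\tau\|P_0)\le n\sum_{S\subset[m]}p^{|S|}\chi^2_S.\tag{16}$$

Fix a response pattern on $S$. Let $\ell_\tau(x)$ and $\ell_0(x)$ be its probabilities given $x$ under the two hypotheses. Its unconditional probabilities differ by $E_1+E_2$, where

$$E_1=\int(\ell_\tau-\ell_0)\,dG_0,\qquad E_2=\int\ell_\tau\phi_\tau\,dG_0.$$

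We have $|E_1|\le C|S|\epsilon$ and $|E_2|\le C_1^k\epsilon$. Each of the $2^{|S|}$ patterns has $P_0$-probability at least $\sigma(-\kappa)^{|S|}$. Therefore

$$\chi^2_S\le C^{|S|}\max_{\text{patterns}}(E_1+E_2)^2\le C^{|S|}C_1^{2k}\epsilon^2,\tag{17}$$

with a larger $C$ in the last expression. We split the sum in (16) into three classes.

*(a) Sets with two items from one group.* Over these sets,

$$\sum_S(Cp)^{|S|}\le k\binom a2(Cp)^2(1+Cp)^m.$$

By (13), (14), (15) and (17), they contribute at most $Cc_2k$.

*(b) Sets with $|S|\ge k+2$.* Since $mp\le1$ and $k+2\ge3$, they contribute at most

$$nC_1^{2k}\epsilon^2\sum_{d\ge k+2}\frac{(Cmp)^d}{d!}\le n\epsilon^2(mp)^3\sum_{d\ge k+2}\frac{(CC_1^2)^d}{d!}\le Cn\epsilon^2(mp)^3.$$

By (13), $n\epsilon^2(mp)^3=c_2m^2p/a\le c_2k_*\le2c_2k/c_1$. So these sets also contribute at most $Cc_2k$.

*(c) Sets with $|S|\le k+1$ and at most one item from each group.* Let $T$ be the set of groups that $S$ meets.

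If $T$ is empty, then $\ell_\tau=\ell_0$ is a polynomial of degree at most $k+1$, and (12) gives $\chi^2_S=0$. If $|S|=1$, then $\chi^2_S=0$ because the success rates agree.

So let $T\ne\emptyset$ and $|S|\ge2$. By (11),

$$\ell_\tau(x)=\frac{Q(x)}{\prod_{g\in T}(y_g-x)}.$$

Here $Q$ is $x^j(1-x)^{|S|-j}$ for some $j$, multiplied by one factor $y_g$ or $y_g-1$ for each $g\in T$. Thus $|Q(y_g)|\le C^{|S|}$.

Expand $\ell_\tau$ in partial fractions. By (12), the polynomial part integrates to zero against $\phi_\tau$. This leaves

$$|E_2|=\left|\sum_{g\in T}\frac{Q(y_g)\,r_g}{\prod_{g'\in T\setminus\{g\}}(y_{g'}-y_g)}\right|\le C^{|S|}\epsilon\sum_{g\in T}\ \prod_{g'\in T\setminus\{g\}}\frac k{|g-g'|}.$$

Each product on the right is at least 1, so $E_1$ obeys a bound of the same form. The first inequality of (17) and Cauchy–Schwarz give

$$\chi^2_S\le C^{|S|}\epsilon^2\sum_{g\in T}\ \prod_{g'\in T\setminus\{g\}}\frac{k^2}{(g-g')^2}.$$

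To sum this bound against $p^{|S|}$, first choose the distinguished group $g$ and its item. There are $ka$ choices, each of weight $Cp$. The rest of $S$ is a *nonempty* set of items outside group $g$. Its weight is a product, with a factor $Cp$ for each anchor and a factor $Cpk^2/(g-g')^2$ for each item of group $g'$. By (14), the sum of all the available factors is at most

$$Cp\Big(m+ak^2\sum_{g'\ne g}(g-g')^{-2}\Big)\le Cp(m+4ak^2)\le3Cmp.$$

The total weight of the nonempty sets is therefore at most $e^{3Cmp}-1\lesssim mp$. So class (c) contributes at most

$$Cn\epsilon^2\cdot kap\cdot mp=Cc_2k.$$

**Step 3: conclusion.** The three classes together give $\mathrm{KL}(P_\tau\|P_0)\le Cc_2k$. Choose $c_2$ so that this is at most $k/10$. Lemma B.1 applies with $\rho\ge c\epsilon$, and gives

$$\mathcal R(n,m,p)\ge c\,ka\epsilon^2\ge c'\,\frac{mk_*}N=c'\,\frac{k_*}{nmp^2}.\qquad∎$$
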